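# The Smallest Critical Set of a Nonsmooth Trust Region Model on a Riemannian Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region method of Grohs and Hosseini minimizes a locally Lipschitz function $f$ on a complete Riemannian manifold $M$ using any model $\Phi:TM\to\mathbb R$ that satisfies five axioms. Its accumulation points are critical in a sense that depends on $\Phi$. We determine how strong this conclusion can be made. Every $f$ has an optimal model, and the critical sets of models are exactly the closed sets containing one set $S_R(f)$. A point lies outside $S_R(f)$ if and only if, near that point, $f$ is a minimum of finitely many Lipschitz functions without Clarke critical points. The set $S_R(f)$ lies between the limiting and the Clarke critical sets. On a connected noncompact $M$ of dimension at least two, three nested closed sets arise in this way if and only if the middle one contains the interior of the largest. On the sphere $S^n$, $n\ge2$, there is a Lipschitz function with only two limiting critical points for which every model makes every point critical. For Nesterov's piecewise linear Chebyshev–Rosenbrock function, no model removes any of the $2^{n-1}$ Clarke critical points.

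*Key words and phrases.* Trust region model, Riemannian manifolds, Clarke subdifferential, limiting subdifferential.

*AMS Subject Classifications:* 49J52, 65K05, 58C20.

## 1. Introduction

Let $f$ be a locally Lipschitz function on a complete Riemannian manifold $M$. A nonsmooth trust region method computes its step at $x_k$ by approximately minimizing
$$Q_k(d)=f(x_k)+\Phi(x_k,d)+\tfrac12\langle B_kd,d\rangle$$
over a ball in $T_{x_k}M$. Extending work of Qi and Sun [15], Grohs and Hosseini [9] gave five axioms on $\Phi$ under which every accumulation point $x$ satisfies $\Phi(x,\cdot)\ge0$. We call such a function $\Phi$ an *admissible model*, and such a point *critical for* $\Phi$.

The value of this guarantee depends on the model. If $f$ is $L$-Lipschitz, then $\Phi(x,d)=L\|d\|$ is admissible and every point is critical. For the $\varepsilon$-subdifferential model of [9], every point within distance $\varepsilon$ of a Clarke critical point is critical. This suggests the following question.

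*Given $f$, which sets are critical sets of admissible models? Is there a smallest one, and what is it?*

One might expect the answer to be the set of Clarke critical points or the set of limiting (Mordukhovich) critical points. We show that a smallest set exists and that, in general, it is neither.

**Previous Work.** Local minimizers are critical for every admissible model [9, Lemma 3.4]. The Clarke directional derivative is asserted to be admissible in [9, Theorem 4.3], but this fails in general. Apkarian, Noll and Ravanbod [1] and Christof, De los Reyes and Meyer [3] gave convex examples on which trust region iterations with that model converge to noncritical points. These papers recover Clarke criticality by using, respectively, strict models and models that depend on the radius.

Models with two-sided error bounds lead to limiting criticality [7]. Sempere, de Oliveira and Royset [16] work with minima of finitely many convex models and identify the resulting criticality for several structured problems. The closest in spirit to our question is the paper of Poliquin and Qi [14], which studies which functions possess the iteration functions required by certain model algorithms. We know of no earlier description of the best criticality attainable under the axioms of [9].

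The limiting and Clarke subdifferentials are known to be able to differ almost everywhere [2]. Gürbüzbalaban and Overton [10] computed both critical sets for Nesterov's function.

**Contributions.** We introduce the set $S_R(f)$ of *ray critical* points and prove three main results.

First, the critical sets of admissible models are exactly the closed supersets of $S_R(f)$ (Theorem 3.2). The two classical notions appear when the axioms are changed. Weakening the scaling axiom replaces $S_R(f)$ by the limiting critical set and preserves the convergence theorem. Requiring $\Phi$ to be upper semicontinuous replaces it by the Clarke critical set.

Second, $x\notin S_R(f)$ if and only if $f$ is, near $x$, a finite minimum of Lipschitz functions without Clarke critical points (Theorem 3.5). So a model can discard a Clarke critical point exactly when that point disappears on splitting $f$ into branches.

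Third, we determine all possible triples of limiting, ray and Clarke critical sets on connected noncompact manifolds of dimension at least two (Theorem 4.1). On compact manifolds the same description holds for triples whose first member contains the critical set of a smooth function.

Section 5 shows that both gaps occur for standard test functions. Our optimal models are existence results, and we do not claim that they can be evaluated efficiently.

## 2. Preliminaries

Throughout, $M$ is a smooth, connected, complete Riemannian manifold of dimension $n$ without boundary, and $f$ is locally Lipschitz. The open ball with center $x$ and radius $r$ is $B(x,r)$, and the distance to the empty set is $+\infty$. In a chart, the Riemannian and Euclidean norms are locally comparable, and
$$\exp_y(v)=y+v+O(\|v\|^2)\tag{2.1}$$
locally uniformly in $y$.

The Clarke directional derivative $f^\circ$ is upper semicontinuous on $TM$. The function $f^\circ(x;\cdot)$ is the support function of $\partial f(x)$, the convex hull of the limits of gradients at points tending to $x$; see [4, 9]. By (2.1), every continuous vector field $X$ satisfies
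$$f^\circ(x;X(x))=\limsup_{y\to x,\ t\downarrow0}\frac{f(\exp_y tX(y))-f(y)}t .\tag{2.2}$$
The *slope* of $f$ at $y$ is
$$|\nabla f|(y)=\limsup_{z\to y}\frac{\max\{f(y)-f(z),0\}}{\operatorname{dist}(y,z)}.$$
The *Clarke* and *limiting critical sets* are
$$S_C(f)=\{x:0\in\partial f(x)\},\qquad S_L(f)=\{x:|\nabla f|(y_k)\to0\text{ for some }y_k\to x\}.$$
The second is the set where the limiting subdifferential contains zero [6, Section 4].

**Definition 2.1.** Let $\theta>0$. A unit vector $u\in T_yM$ is a *$\theta$-ray at $y$* if
$$f(\exp_y tu)\le f(y)-\theta t\qquad\text{for all }0\le t\le\theta .$$
A point $x$ is *ray critical* if there is no $\theta>0$ such that every point of some neighborhood of $x$ has a $\theta$-ray. The set of ray critical points is denoted by $S_R(f)$.

The ray need not depend continuously on $y$. By (2.1), we obtain the same set if we use Euclidean segments in a chart. In particular, $S_R(f)$ does not depend on the metric. All three sets are closed, and the definitions apply equally to functions on open subsets of $M$. A $\theta$-ray at $y$ gives $|\nabla f|(y)\ge\theta$. Together with (2.2), this shows
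$$S_L(f)\subseteq S_R(f)\subseteq S_C(f).\tag{2.3}$$

We shall use the following elementary function twice.

**Lemma 2.2.** *Let $u$ be a unit vector in a Euclidean space, let $0<2\theta\le L$, and put*
$$p(d)=\inf_{t\ge0}\{L\|d-tu\|-\theta t\}.$$
*The infimum is attained at some $t\le4\|d\|$. The function $p$ is sublinear and $L$-Lipschitz, and $p(d+su)\le p(d)-\theta s$ for $s\ge0$.*

*Proof.* For $t>4\|d\|$, the expression in braces is at least $Lt/2-L\|d\|$. This exceeds $L\|d\|$, its value at $t=0$. The expression is jointly sublinear in $(d,t)$ and $L$-Lipschitz in $d$, so $p$ is sublinear and $L$-Lipschitz. Replacing $t$ by $t+s$ gives the last claim. $\square$

## 3. The critical sets of trust region models

For $\Phi:TM\to\mathbb R$ and $\delta\ge0$, put
$$\psi(x,\delta)=\sup\{-\Phi(x,d):d\in T_xM,\ \|d\|\le\delta\}.$$

**Definition 3.1.** The function $\Phi$ is an *admissible model* of $f$ if it satisfies [9, Assumption 3.1], namely:

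- **(A1)** $\Phi(x,0)=0$.
- **(A2)** $\Phi(x,\alpha d)\le\alpha\Phi(x,d)$ for $0\le\alpha\le1$.
- **(A3)** $\Phi(x,\cdot)$ is lower semicontinuous.
- **(A4)** For each compact $K\subseteq M$ there is a nondecreasing $\omega_K:(0,\infty)\to[0,\infty]$, tending to zero at zero, such that
$$f(\exp_xd)-f(x)\le\Phi(x,d)+\|d\|\,\omega_K(\|d\|)\qquad(x\in K,\ d\ne0).$$
- **(A5)** $\psi(\cdot,\delta)$ is lower semicontinuous for all sufficiently small $\delta>0$.

It is *weakly admissible* if (A2) is replaced by its consequence

- **(A2′)** $\psi(x,\alpha\delta)\ge\alpha\psi(x,\delta)$ for $0\le\alpha\le1$.

Condition (A4) spells out the requirement in [9] that the remainder be $o(\|d\|)$ uniformly on compact sets. By (A2′) and monotonicity, $\psi(x,\delta)$ vanishes for one $\delta>0$ exactly when it vanishes for all. Hence the *critical set* of [9, Definition 3.3] is
$$\operatorname{Crit}(\Phi)=\{x:\Phi(x,\cdot)\ge0\}.$$
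It is closed by (A5). If $x\notin\operatorname{Crit}(\Phi)$, then (A5) and (A2′) provide a closed ball $K$ around $x$ and $\theta,\delta>0$ with
$$\psi(y,t)>2\theta t\qquad(y\in K,\ 0<t\le\delta).\tag{3.1}$$

### 3.1. The optimal model

Our first theorem answers the question of the introduction.

**Theorem 3.2.** *Let $f:M\to\mathbb R$ be locally Lipschitz and let $Z\subseteq M$ be closed.*

*(a) $Z$ is the critical set of an admissible model if and only if $S_R(f)\subseteq Z$. The model can be chosen convex in $d$, with no remainder in (A4) for $\|d\|\le1$.*

*(b) $Z$ is the critical set of a weakly admissible model if and only if $S_L(f)\subseteq Z$.*

*(c) $Z$ is the critical set of an admissible model that is upper semicontinuous on $TM$ if and only if $S_C(f)\subseteq Z$.*

*(d) If $S_R(f)\subseteq\operatorname{int}Z$, then $Z$ is the critical set of an admissible model that is sublinear in $d$.*

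Both models proposed in [9] are sublinear. We show in Section 5 that the interior cannot be dropped in (d). The constructions rest on the following lemma.

**Lemma 3.3.** *On each of the following open sets there is a continuous function $\sigma$ with values in $(0,1]$ and the stated property.*

*(i) On $M\setminus S_R(f)$, every point $y$ has a $\sigma(y)$-ray $X(y)$.*

*(ii) On $M\setminus S_C(f)$, the same holds with $X$ continuous.*

*(iii) On $M\setminus S_L(f)$, for every $y$ and $0<t\le\sigma(y)$ there is $d\in T_yM$ with $\|d\|=t$ and $f(\exp_yd)\le f(y)-\sigma(y)t$.*

*Proof.* Each property persists when $\sigma(y)$ is decreased. A convex combination of numbers is at most their maximum. By a partition of unity it therefore suffices to find a constant $\sigma$ near each point.

For (i), this is the definition. For (ii), every $x\notin S_C(f)$ has a neighborhood carrying a smooth vector field along which $f^\circ$ is negative. Since $f^\circ(y;\cdot)$ is sublinear, these fields can be patched and normalized to a continuous unit field $X$ with $f^\circ(y;X(y))<0$. Now apply (2.2).

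For (iii) we use the standard penalization argument for slopes. Choose $\theta\in(0,1]$ with $|\nabla f|>\theta$ on $B(x,3\theta)$. For $y\in B(x,\theta)$ and $0<t\le\theta$, let $z$ minimize $f+\theta\operatorname{dist}(y,\cdot)$ over the closed ball of radius $t$ about $y$. If $\operatorname{dist}(y,z)<t$, then $|\nabla f|(z)\le\theta$, which is impossible. Hence $\operatorname{dist}(y,z)=t$ and $f(z)+\theta t\le f(y)$. By completeness, $z=\exp_yd$ with $\|d\|=t$. $\square$

*Proof of Theorem 3.2.* **Necessity.** Let $x\notin\operatorname{Crit}(\Phi)$, and take $K,\theta,\delta$ from (3.1).

(b) For $y\in K$ and small $t>0$, there is $d$ with $\|d\|\le t$ and $\Phi(y,d)<-2\theta t$. By (A4), $f(\exp_yd)\le f(y)-\theta t$. Thus $|\nabla f|\ge\theta$ on $K$, and $x\notin S_L(f)$.

(a) For $y\in K$, choose $d_y$ with $\|d_y\|\le\delta$ and $\Phi(y,d_y)<-2\theta\delta$. Let $L$ be a Lipschitz constant of $f$ on the closed $\delta$-neighborhood of $K$. Then (A4) gives
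$$2\theta\delta<\|d_y\|\bigl(L+\omega_K(\|d_y\|)\bigr).$$
So $\|d_y\|\ge r$ for some $r>0$ independent of $y$, and we may assume $\omega_K(r)\le\theta$. For $u=d_y/\|d_y\|$ and $0\le t\le r$, conditions (A2) and (A4) yield
$$f(\exp_ytu)-f(y)\le\frac{t}{\|d_y\|}\Phi(y,d_y)+\theta t\le-\theta t .$$
Hence $x\notin S_R(f)$.

(c) Choose $d$ and $\eta>0$ with $\Phi(x,d)<-\eta$, and extend $d$ to a continuous vector field $X$. By upper semicontinuity, $\Phi(y,X(y))<-\eta$ for $y$ near $x$. Now (A2), (A4) and (2.2) give $f^\circ(x;d)\le-\eta$, so $x\notin S_C(f)$.

**Sufficiency.** Choose a continuous $L:M\to[2,\infty)$ such that $f\circ\exp_x$ is $L(x)$-Lipschitz on the closed unit ball of $T_xM$. Take $\sigma$, and $X$ where it is provided, from Lemma 3.3. We use (i) for (a) and (d), (iii) for (b), and (ii) for (c). Outside $Z$, set
$$\rho=\min\{\sigma,\operatorname{dist}(\cdot,Z)\}.$$
On $Z$, set $\rho=0$ and replace $X$ by $0$. Then $\rho$ is continuous on $M$ and vanishes exactly on $Z$.

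(a) Define
$$\Phi(x,d)=\min_{0\le t\le\rho(x)}\bigl\{L(x)\|d-tX(x)\|-\rho(x)t\bigr\}.\tag{3.2}$$
This function is convex and continuous in $d$ and vanishes at $d=0$, so (A1)–(A3) hold. For $\|d\|\le1$ and $0\le t\le\rho(x)$,
$$f(\exp_xd)\le f(\exp_xtX(x))+L(x)\|d-tX(x)\|\le f(x)-\rho(x)t+L(x)\|d-tX(x)\| .\tag{3.3}$$
This gives (A4) with no remainder for $\|d\|\le1$. Optimizing first over $d$, we find
$$\psi(x,\delta)=\max_{0\le t\le\rho(x)}\bigl\{\rho(x)t-L(x)\max(t-\delta,0)\bigr\}=\rho(x)\min\{\delta,\rho(x)\}.$$
Therefore (A5) holds and $\operatorname{Crit}(\Phi)=Z$.

(c) In this case $\rho X$ is a continuous vector field on $M$. The substitution $t=s\rho(x)$, $0\le s\le1$, shows that the model (3.2) is continuous on $TM$.

(d) Let $t$ range over $[0,\infty)$ in (3.2). The resulting model equals $L(x)\|d\|$ on $Z$ and is sublinear elsewhere by Lemma 2.2. The computation above now gives $\psi(x,\delta)=\rho(x)\delta$.

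It remains to check (A4). For compact $K$, the set $K\setminus\operatorname{int}Z$ is compact and misses $S_R(f)$, so $\sigma\ge\sigma_K$ on it for some $\sigma_K\in(0,1]$. If $x\in K\setminus Z$ and $\|d\|\le\sigma_K/4$, the minimum is attained at some $t\le\sigma(x)$. Inequality (3.3) is valid for such $t$, which proves (A4).

(b) Define
$$\Phi(x,d)=\max\bigl\{f(\exp_xd)-f(x),\ -\rho(x)\min\{\|d\|,\rho(x)\}\bigr\}.$$
Conditions (A1), (A3) and (A4) are immediate. Lemma 3.3(iii) with $t=\min\{\delta,\rho(x)\}$ gives $\psi(x,\delta)=\rho(x)\min\{\delta,\rho(x)\}$. This implies (A2′), (A5) and $\operatorname{Crit}(\Phi)=Z$. $\square$

Part (b) is of use only if the algorithm still converges for weakly admissible models, which we now verify. Fix $0<c_0\le1$, $0<c_2<c_1<1$, $0<c_3<1\le c_4$ and $0<\delta_1\le\delta_0$. Iteration $k$ of [9, Algorithm 1] chooses $d_k$ with $\|d_k\|\le\delta_k$ and
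$$\Delta_k:=f(x_k)-Q_k(d_k)\ge c_0\max_{\|d\|\le\delta_k}\{f(x_k)-Q_k(d)\}.$$
We stop if $\Delta_k=0$. If the actual decrease $f(x_k)-f(\exp_{x_k}d_k)$ is at most $c_2\Delta_k$, the step is rejected and $\delta_{k+1}=c_3\delta_k$. Otherwise $x_{k+1}=\exp_{x_k}d_k$. The radius then becomes $\min\{c_4\delta_k,\delta_0\}$ if the decrease exceeds $c_1\Delta_k$, and is unchanged if it does not. The next proof follows the classical argument of [9, 15].

**Proposition 3.4.** *Suppose that $\Phi$ is weakly admissible and $\sup_k\|B_k\|<\infty$. Then every stopping point and every accumulation point lies in $\operatorname{Crit}(\Phi)$. Conversely, if $x_1\in\operatorname{Crit}(\Phi)$ and $B_1$ is positive semidefinite, the algorithm stops at $x_1$.*

*Proof.* The last assertion holds because $Q_1\ge f(x_1)$. Now let $x\notin\operatorname{Crit}(\Phi)$. In (3.1) we may assume $\delta\le\delta_0$ and $\delta\|B_k\|\le2\theta$ for all $k$. For $x_k\in K$ this gives
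$$\Delta_k\ge c_0\theta\min\{\delta_k,\delta\}\ge c\,\delta_k,\qquad c=c_0\theta\delta/\delta_0 .$$
So the algorithm does not stop in $K$. By (A4), the actual decrease is at least $\Delta_k-o(\delta_k)$, uniformly for $x_k\in K$. Hence there is $\beta>0$ such that every step from $K$ with $\delta_k\le\beta$ is accepted.

Suppose that $x$ is an accumulation point. Then $f(x_k)\downarrow f(x)$, so the radii of the accepted steps from $K$ are summable. The iterates therefore remain in $K$ eventually. From then on the radii are bounded away from zero, and so infinitely many steps are accepted. This contradicts summability. $\square$

### 3.2. A description without models

The next theorem is an analogue, for functions, of Gagliardo's decomposition of a bounded domain with the cone property into finitely many Lipschitz domains [8]. We borrow his idea of sorting points by finitely many directions. Representations by convex majorants also underlie the theory of exhausters [5].

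**Theorem 3.5.** *A point $x$ lies outside $S_R(f)$ if and only if, on some open neighborhood of $x$,*
$$f=\min\{f_1,\dots,f_m\},$$
*where $f_1,\dots,f_m$ are Lipschitz and have no Clarke critical points.*

*Proof.* Suppose that $f$ has such a representation. By (2.3), there is $\theta>0$ such that every $f_i$ has a $\theta$-ray at every $y$ near $x$. If $f_i(y)=f(y)$, then a $\theta$-ray of $f_i$ at $y$ is also one of $f$, because $f\le f_i$.

Conversely, let $x\notin S_R(f)$ and work in a chart with $x=0$. There are $\theta>0$ and $L\ge2\theta$ with two properties. The function $f$ is $L$-Lipschitz on $B(0,2\theta)$, and every $y\in U=B(0,\theta/8)$ has a unit vector $u$ with
$$f(y+tu)\le f(y)-2\theta t\qquad(0\le t\le\theta).$$
Let $u_1,\dots,u_m$ be a $(\theta/L)$-net of the unit sphere. Then the sets
$$E_i=\{y\in U:f(y+tu_i)\le f(y)-\theta t\text{ for }0\le t\le\theta\}$$
cover $U$. Discard the empty ones. Let $p_i$ be the function of Lemma 2.2 for $u_i$, and put
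$$f_i(z)=\inf_{y\in E_i}\{f(y)+p_i(z-y)\}.$$
Each $f_i$ is finite and $L$-Lipschitz, and $f_i(z+su_i)\le f_i(z)-\theta s$ for all $z$ and all $s\ge0$. Thus $f_i^\circ(z;u_i)\le-\theta$, and $f_i$ has no Clarke critical point.

For $z\in U$ and $y\in E_i$, the infimum defining $p_i(z-y)$ is attained at some $t\le4\|z-y\|\le\theta$. Consequently
$$f(z)\le f(y+tu_i)+L\|z-y-tu_i\|\le f(y)+p_i(z-y).$$
So $f\le f_i$ on $U$. Taking $y=z$ gives equality on $E_i$. Hence $f=\min_if_i$ on $U$. $\square$

**Corollary 3.6.** *(i) The interior of $S_C(f)$ is contained in $S_R(f)$.*

*(ii) Consider the rules $S$ that assign to each locally Lipschitz function on an open subset of $M$ a subset of its Clarke critical set, commute with restriction to open sets, and satisfy*
$$S(\min\{f,g\})\subseteq S(f)\cup S(g).$$
*Then $S_R$ is the largest such rule.*

*Proof.* Let $x\notin S_R(f)$ and take the representation of Theorem 3.5. Every small ball about $x$ is covered by the finitely many relatively closed sets $\{f=f_i\}$. One of them has interior points in that ball, and these points are not Clarke critical for $f$. This proves (i).

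For any rule $S$ as in (ii), each $S(f_i)$ is empty, so $x\notin S(f)$. That $S_R$ is itself such a rule follows from (2.3) and the argument in the first paragraph of the preceding proof. $\square$

## 4. Prescribing the three critical sets

We now show that on a noncompact manifold of dimension at least two, (2.3) and Corollary 3.6(i) are the only relations among the three closed sets.

**Theorem 4.1.** *Let $n\ge2$, and let $Z_L,Z_R,Z_C$ be closed subsets of $M$. If $M$ is compact, assume that $Z_L$ contains the critical set of some smooth function. There is a locally Lipschitz $f$ with*
$$S_L(f)=Z_L,\qquad S_R(f)=Z_R,\qquad S_C(f)=Z_C$$
*if and only if $Z_L\subseteq Z_R\subseteq Z_C$ and $\operatorname{int}Z_C\subseteq Z_R$.*

The proof uses two local deformations. Fix a smooth $\chi:(0,\infty)\to(-\infty,0]$ with $0\le t\chi'(t)\le1$, with $\chi(t)=0$ for $t\ge1/2$, and with $\chi(0+)=-\infty$. Let $p\in M$ and $a>0$, and let $r>0$ be smaller than the injectivity radius at $p$. Put $\phi(t)=a\chi(t/r)$. Let $R_\alpha$ rotate a chosen two-dimensional subspace of $T_pM$ through the angle $\alpha$ and fix its orthogonal complement. The *pinch* and the *twist* at $p$ are
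$$\exp_pv\mapsto\exp_p\bigl(e^{\phi(\|v\|)}v\bigr),\qquad \exp_pv\mapsto\exp_p\bigl(R_{\phi(\|v\|)}v\bigr)\qquad(0<\|v\|<r),$$
extended by the identity elsewhere. The twist is a version of the classical logarithmic spiral map; see [13].

Both maps are homeomorphisms of $M$ and diffeomorphisms of $M\setminus\{p\}$. In normal coordinates their derivatives have norm at most $1+a$. The same holds for the inverse of a twist, which is obtained by replacing $\phi$ with $-\phi$. Taking $a$ and $r$ small therefore makes the Lipschitz constants of these three maps as close to $1$ as we wish.

**Lemma 4.2.** *Let $n\ge2$, let $E\subseteq F$ be closed subsets of $M$, and let $P$ be a countable dense subset of $F\setminus E$. Let $g$ be locally Lipschitz on $M$ and smooth with nonzero gradient outside $E$. For each of the following properties there is a Lipschitz map $G:M\to M$ with that property such that $\tilde g=g\circ G$ is smooth with nonzero gradient outside $F$.*

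*(i) The function $\tilde g$ has zero differential at each point of $P$, and $\tilde g-g=O(\operatorname{dist}(\cdot,p)^2)$ near each $p\in E$.*

*(ii) The map $G$ is a bi-Lipschitz homeomorphism fixing $E$ pointwise, and*
$$\limsup_{t\downarrow0}\frac{\tilde g(\exp_ptu)-\tilde g(p)}t\ge0\qquad(p\in P,\ u\in T_pM).\tag{4.1}$$

*Proof.* List $P$ without repetition as $p_1,p_2,\dots$. If the list is finite, the construction stops at its end. Put
$$E_k=E\cup\{p_1,\dots,p_k\},\qquad \ell_k=\min\{1,\operatorname{dist}(p_k,E_{k-1})\}>0.$$
We choose maps $T_k$ at $p_k$ inductively, all pinches for (i) and all twists for (ii). We require radii $r_k\le2^{-k}\ell_k^2$ and Lipschitz constants at most $1+2^{-k}$. In case (ii) we require the same bound for the inverses. Write
$$G_0=\mathrm{id},\qquad G_k=T_1\circ\dots\circ T_k,\qquad g_k=g\circ G_k .$$
The homeomorphism $T_k$ fixes $E_k$ pointwise. By induction, $g_k=g_{k-1}\circ T_k$ is smooth with nonzero gradient outside $E_k$. In particular, $\xi_k=\operatorname{grad}g_{k-1}(p_k)$ exists. In case (ii), choose the plane of $T_k$ to contain $\xi_k$.

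Every $G_k$ is $3$-Lipschitz. Hence $\operatorname{dist}(G_kz,G_{k-1}z)\le6r_k$, and this distance is zero unless $z\in B(p_k,r_k)$. So $G_k$ converges uniformly to a $3$-Lipschitz map $G$. Points of $B(p_k,r_k)$ are at distance at least $\ell_k/2$ from $E_{k-1}$. Summing over $k>j$, we obtain
$$\operatorname{dist}(Gz,G_jz)\le24\operatorname{dist}(z,p)^2\qquad(z\in M,\ p\in E_j).\tag{4.2}$$
Each point outside $F$ has a neighborhood meeting only finitely many of the balls $B(p_k,r_k)$. There $\tilde g=g_k$ for large $k$. Thus $\tilde g$ is smooth with nonzero gradient outside $F$.

In case (i), $\operatorname{dist}(T_jz,p_j)=o(\operatorname{dist}(z,p_j))$ as $z\to p_j$. So $g_j$ has zero differential at $p_j$, and (4.2) gives both assertions.

In case (ii), every $G_k^{-1}$ is also $3$-Lipschitz, so $G$ is a bi-Lipschitz embedding. It fixes $E$ pointwise. It is onto, because for each $z$ the sequence $G_k^{-1}(z)$ is bounded and $G$ maps any of its cluster points to $z$. For a unit vector $u\in T_{p_j}M$, estimate (4.2) gives
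$$\tilde g(\exp_{p_j}tu)=\tilde g(p_j)+t\langle\xi_j,R_{\phi(t)}u\rangle+O(t^2).$$
The inner product is replaced by its negative when the angle changes by $\pi$. Since $\phi$ is continuous and $\phi(0+)=-\infty$, (4.1) follows. $\square$

*Proof of Theorem 4.1.* Necessity is (2.3) and Corollary 3.6(i). For sufficiency, let $h$ be a smooth function whose critical set $E$ lies in $Z_L$. For noncompact $M$ such a function exists, because a connected noncompact manifold carries a smooth function without critical points [11].

**Step 1: the limiting critical set.** Apply Lemma 4.2(i) to $h$ and $E\subseteq Z_L$. The resulting function $h_1$ has zero differential on a dense subset of $Z_L$. Outside $Z_L$ it is smooth with nonzero gradient. Hence $S_L(h_1)=Z_L$.

**Step 2: the ray critical set.** Apply Lemma 4.2(ii) to $h_1$ and $Z_L\subseteq Z_R$, and call the result $g=h_1\circ G$. A bi-Lipschitz homeomorphism changes slopes by a bounded factor, so
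$$S_L(g)=G^{-1}(Z_L)=Z_L.$$
The function $g$ satisfies (4.1) on a dense subset $P$ of $Z_R\setminus Z_L$. Outside $Z_R$ it is smooth with nonzero gradient. A point satisfying (4.1) has no $\theta$-ray for any $\theta$, so $S_R(g)=S_C(g)=Z_R$. If $Z_C=Z_R$, we are done.

**Step 3: the Clarke critical set.** Otherwise $Z_C\setminus Z_R$ is a nonempty subset of the boundary of $Z_C$. We subtract small bumps from $g$ that accumulate on this boundary.

In $\mathbb R^n$ put $w^\pm=e_1\pm e_2$. There are smooth functions $\beta^\pm\ge0$, with disjoint compact supports in the open unit ball, and points $z^\pm$ such that
$$\nabla\beta^\pm(z^\pm)=w^\mp,\qquad \langle\nabla\beta^\pm,w^\pm\rangle\le\tfrac14\ \text{ everywhere}.\tag{4.3}$$
To obtain them, start with a nonnegative bump whose gradient at the origin is $w^\mp$. Stretch it in the orthogonal direction $w^\pm$ until the inequality holds. Then replace it by $s\beta((\cdot-z^\pm)/s)$, with $z^\pm=\pm e_1/2$ and $s$ small.

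Choose distinct points $q_k\notin Z_C$ such that $\operatorname{dist}(q_k,Z_C)\to0$ and every boundary point of $Z_C$ is a cluster point of the sequence. At $q_k$, choose an orthonormal frame in which $\operatorname{grad}g(q_k)=m_ke_1$ with $m_k>0$. In the corresponding normal coordinates, put
$$b_k^\pm(v)=m_ks_k\,\beta^\pm(v/s_k),$$
extended by zero. With $\eta_k=2^{-k-3}$, take $0<s_k\le\frac12\operatorname{dist}(q_k,Z_C)$ so small that:

- the closed balls $D_k$ of radius $s_k$ about $q_k$ are disjoint normal balls;
- $b_k^\pm\le\operatorname{dist}(\cdot,Z_C)^2$;
- in these coordinates on $D_k$, the metric tensor is within $\eta_k$ of the identity and $\|\nabla g-m_ke_1\|\le\eta_km_k$.

Define
$$f=g-\sum_k(b_k^++b_k^-)=\inf_{k,\pm}\,(g-b_k^\pm).$$
The functions $g-b_k^\pm$ are locally uniformly Lipschitz, so $f$ is locally Lipschitz. Outside $Z_C$ the sum is locally finite, so $f$ is smooth there. On the support of $b_k^\pm$, (4.3) gives, in normal coordinates,
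$$\langle\nabla f,w^\pm\rangle\ge m_k\bigl(1-\sqrt2\,\eta_k-\tfrac14\bigr)\ge m_k/2 .$$
Thus $\|\operatorname{grad}f\|/\|\operatorname{grad}g\|$ lies between two positive constants outside $Z_C$. At points of $Z_C$, the functions $f$ and $g$ agree to first order. They have the same slope there, and $f$ satisfies (4.1) on $P$. It follows that
$$S_L(f)=Z_L,\qquad Z_R\subseteq S_R(f)\subseteq S_C(f)\subseteq Z_C .$$

It remains to show that every $x\in Z_C\setminus Z_R$ is Clarke critical but not ray critical. The function $g$ is smooth near $x$, and $m=\|\operatorname{grad}g(x)\|>0$.

Pass to a subsequence along which $q_k\to x$ and the frames converge. At the points $\exp_{q_k}(s_kz^\pm)$, the coordinate gradient of $f$ is
$$m_k(e_1-w^\mp)+o(1)=\pm m_ke_2+o(1).$$
So $\partial f(x)$ contains two opposite vectors, and $x\in S_C(f)$.

Now fix one chart at $x$. For $q_k$ in its domain, let $w_k^\pm\in\mathbb R^n$ represent the tangent vector $e_1\pm e_2$ at $q_k$. As a neighborhood $V$ of $x$ shrinks, the balls $D_k$ meeting $V$ become arbitrarily small and close to $x$. Moreover, the derivative of $g$ at $q_k$ in the direction $w_k^\pm$ is $m_k$, which is then close to $m$. For small $V$ and all such $k$, the vectors $w_k^\pm$ are therefore bounded and, by (4.3),
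$$\partial_{w_k^\pm}g\ge\tfrac34m,\qquad \partial_{w_k^\pm}b_k^\pm\le\tfrac12m\qquad\text{on }V .$$
So $g-b_k^\pm$ decreases at rate at least $m/4$ in the direction $-w_k^\pm$ throughout $V$. Hence $g$ and all these functions have $\theta$-rays on one smaller neighborhood of $x$, with one $\theta>0$. All of them majorize $f$, and at each point of $V$ one of them equals $f$. Thus $x\notin S_R(f)$. $\square$

**Corollary 4.3.** *For $n\ge2$ there is a bi-Lipschitz homeomorphism $G$ of the sphere $S^n$ such that $f=h\circ G$, where $h$ is the height function, has the following properties.*

*(i) Every admissible model of $f$ is nonnegative. With $B_1$ positive semidefinite, the algorithm stops at its starting point.*

*(ii) The only limiting critical points of $f$ are the two poles. For some weakly admissible model, the algorithm with bounded $(B_k)$ reaches or converges to the minimizer from every starting point other than the maximizer.*

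*Proof.* Carry out Step 2 with $h_1=h$, with $Z_L$ the two poles, and with $Z_R=S^n$. Then apply Theorem 3.2(a), (b) and Proposition 3.4. In (ii), the maximizer cannot be a stopping or accumulation point because $f(x_k)$ is nonincreasing. $\square$

## 5. Examples

### 5.1. Two problems on the sphere

For a Clarke regular function the limiting and Clarke subdifferentials coincide, so the three critical sets are equal. This covers the maximum of Rayleigh quotients in [9, Section 5.3].

Consider next the geometric median objective $f=\sum_iw_i\operatorname{dist}(p_i,\cdot)$ on $S^n$ from [9, Section 5.2]. Since $\operatorname{dist}(-x,\cdot)=\pi-\operatorname{dist}(x,\cdot)$, in normal coordinates at $x$ we have
$$f(v)=\varphi(v)-c\|v\|$$
with $\varphi$ smooth. If $c\le0$, then $f$ is regular near $x$. If $c>0$, then $f$ is the minimum of the smooth functions $\varphi-c\langle e,\cdot\rangle$, $\|e\|=1$, and there are two cases.

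- If $\|\nabla\varphi(0)\|\ne c$, the gradients of these functions at $0$ are bounded away from zero. An active one supplies a $\theta$-ray at each nearby point, with a fixed $\theta$.
- If $\|\nabla\varphi(0)\|=c$, then $\nabla f(t\nabla\varphi(0))\to0$ as $t\downarrow0$.

Hence $S_R(f)=S_L(f)$. On the other hand, $x$ is Clarke critical whenever $\|\nabla\varphi(0)\|\le c$. The optimal model therefore removes all points with $\|\nabla\varphi(0)\|<c$. By Theorem 3.2(c), no upper semicontinuous admissible model removes any of them.

### 5.2. Nesterov's function

The opposite happens for
$$N(x)=\tfrac14|x_1-1|+\sum_{i=1}^{n-1}\bigl|x_{i+1}-2|x_i|+1\bigr|,\qquad x\in\mathbb R^n,\ n\ge2 .$$
Gürbüzbalaban and Overton [10] proved that $N$ has exactly $2^{n-1}$ Clarke critical points, and that its only limiting critical point is the minimizer $(1,\dots,1)$.

**Theorem 5.1.** *We have $S_R(N)=S_C(N)$. Moreover, there is $\kappa=\kappa(n)>0$ such that, whenever $f-N$ is $\kappa$-Lipschitz, all $2^{n-1}$ points of $S_C(N)$ are critical for every admissible model of $f$. If the model is positively homogeneous in $d$, each of them lies in the closure of the interior of its critical set.*

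We first isolate the obstruction.

**Lemma 5.2.** *Let $f_0$ be locally Lipschitz on $\mathbb R^n$. Suppose that $f_0(\bar x+v)=f_0(\bar x)+g(v)$ for small $v$, where $g$ is positively homogeneous and Lipschitz. Suppose also that some $w\in\mathbb R^n$ satisfies*
$$\sup_{t>0}g(w+tu)>g(w)\qquad\text{for every unit vector }u.\tag{5.1}$$
*Then there is $\kappa>0$ such that $\bar x\in S_R(f)$ whenever $f-f_0$ is $\kappa$-Lipschitz. For every positively homogeneous admissible model $\Phi$ of such an $f$, the point $\bar x$ lies in the closure of $\operatorname{int}\operatorname{Crit}(\Phi)$.*

*Proof.* By compactness of the unit sphere, there are $t_1,\dots,t_m>0$ and $\kappa,\eta>0$ with the following property. For each $w'\in B(w,\eta)$ and each unit vector $u$, some $i$ satisfies $g(w'+t_iu)\ge g(w')+2\kappa t_i$. For small $s>0$ and $y=\bar x+sw'$, it follows that
$$f(y+st_iu)\ge f(y)+\kappa st_i .$$
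Put $T=\max_it_i$. The point $y$ has no $\theta$-ray once $sT\le\theta$, so $\bar x\in S_R(f)$.

If $\Phi$ is positively homogeneous, then (A4), with $K$ a closed ball about $\bar x$, gives $\Phi(y,u)\ge\kappa-\omega_K(sT)$. For all small $s$, the open ball $\bar x+sB(w,\eta)$ therefore lies in $\operatorname{Crit}(\Phi)$. $\square$

*Proof of Theorem 5.1.* We verify (5.1) at $2^{n-1}$ distinct points. By (2.3) and the count in [10], these points then make up $S_C(N)$.

At the minimizer, $g(v)=\frac14|v_1|+\sum_i|v_{i+1}-2v_i|$ is positive for $v\ne0$, so $w=0$ works.

Next consider the points $\bar x$ satisfying $\bar x_{i+1}=2|\bar x_i|-1$ for all $i$, and $\bar x_j=0$ for some $j\le n-1$. The index $j$ is unique, because the later coordinates are $\pm1$. Solving backwards gives $2^{j-1}$ points for each $j$, all with $|\bar x_1|<1$. There are $2^{n-1}-1$ such points in total.

Fix one of them. Put $\epsilon_i=\operatorname{sign}\bar x_i$ for $i\ne j$, put $\lambda=\epsilon_1\cdots\epsilon_{j-1}$, and put $\epsilon_j=-\lambda$. At $\bar x$ we have
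$$g(v)=-\tfrac14v_1+\bigl|v_{j+1}-2|v_j|\bigr|+\sum_{i\ne j}|v_{i+1}-2\epsilon_iv_i| .$$
Define $w$ by $w_1=-1$ and $w_{i+1}=2\epsilon_iw_i$. Then $\operatorname{sign}w_j=\epsilon_j$. For a unit vector $u$, write $z_i=u_{i+1}-2\epsilon_iu_i$. For small $t>0$,
$$g(w+tu)-g(w)=t\Bigl(-\tfrac14u_1+\sum_i|z_i|\Bigr).$$
If the bracket is positive, (5.1) holds for $u$. Otherwise $\sum_i|z_i|\le u_1/4$, and $u_1>0$ because $u\ne0$. The recursion $u_{i+1}=2\epsilon_iu_i+z_i$ yields
$$\lambda u_j\ge2^{j-1}\Bigl(u_1-\tfrac12\sum_{i<j}|z_i|\Bigr)\ge\tfrac78u_1 .$$
Hence $\epsilon_ju_j=-|u_j|$ and $u_{j+1}-2|u_j|=z_j-4|u_j|$. Therefore
$$g(u)\ge-\tfrac14u_1+\tfrac72u_1-\tfrac14u_1=3u_1>0 .$$
Since $g(w+tu)/t\to g(u)$ as $t\to\infty$, condition (5.1) holds in this case too. $\square$

**Remark 5.3.** Lemma 5.2 also applies to $f_0(x)=\|x\|$ with $w=0$. Thus no positively homogeneous admissible model of the norm has critical set $\{0\}$. In particular, the admissibility claim in [9, Theorem 4.3] cannot be repaired by substituting the support function of another subdifferential with the same zeros.

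## 6. Conclusions

The axioms of [9] single out their own notion of criticality. The set $S_R(f)$ is the smallest critical set of an admissible model. It is also the largest local refinement of the Clarke critical set that obeys the minimum rule. The gap between $S_R(f)$ and the limiting critical set is caused by the scaling axiom (A2), of which the convergence proof needs only the consequence (A2′). The gap is present for piecewise linear functions, survives small Lipschitz perturbations, and can fill a sphere except for two points.

We have not determined the weakest hypothesis under which Theorem 4.1 holds on a compact manifold. Some hypothesis is needed, since a minimizer is always limiting critical. Models that depend on the trust region radius, such as those of [3], and models with jointly varying memory, such as the working models of bundle methods [1, 12], fall outside Definition 3.1 and are not classified here.
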